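# The Bit Complexity of Finite-Sum Least Squares for All Dimensions and Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information must be extracted from the data to minimize an average of $m$ strongly convex quadratic losses in $n$ features with condition number $\kappa$. For all $m\ge\ln n$ and all $\kappa\ge1$, the answer is
$$n\left(m+\min\{\sqrt{m\kappa},\,n\}\right)$$
bits, up to a factor $n^{o(1)}$ and logarithms. The lower bound holds at constant accuracy, for arbitrary randomized interactive protocols with unlimited computation. It does not assume that the dimension is large compared with $m$ or $\kappa$. Thus accelerated incremental methods are optimal throughout the range $m\kappa\le n^2$, and preconditioning is optimal beyond it.

## 1 Introduction

Bhandari and Singh [1] address problems with many samples and many features through accelerated iterations that use one partial derivative of one loss. Each iteration is cheap, but their number grows with the dimension. This raises a basic question: how much must any algorithm learn about the individual losses in total?

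For least squares there are two standard strategies.

1. An accelerated incremental method examines $\tilde O(m+\sqrt{m\kappa})$ vectors of length $n$ [2].
2. A preconditioned method learns an approximate Hessian and then refines its solution, at a cost of $\tilde O(mn+n^2)$ bits [3].

One might hope to improve on both through coordinate selection, compression, sketching or partial preconditioning, particularly when $m$, $n$ and $\kappa$ are polynomially related. We show that no such method gains a polynomial factor.

### 1.1 Related Work

Lan and Zhou [4] and Woodworth and Srebro [5] proved that $\Omega(m+\sqrt{m\kappa})$ component oracle calls are needed in sufficiently high dimension. Their bounds count vectors and do not say whether the vectors can be shortened. Arjevani and Shamir [6] and He, Huang and Yuan [7] proved communication lower bounds for algorithms with structurally restricted updates.

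Tsitsiklis and Luo [8] initiated the study of unrestricted protocols. Alistarh and Korhonen [9] obtained a bound of order $mn$ times a logarithm for point-to-point communication, and left the dependence on $\kappa$ open. Vempala, Wang and Woodruff [10] proved bounds quadratic in $n$ for exact or multiplicative-error solutions. Dagan, Kur and Shamir [11] proved a quadratic bound for approximate solutions under one-way communication.

Our proof borrows several ideas. Braverman et al. [12] used the smallest eigenvalues of a random matrix to bound gradient complexity. Hiding a group element in a product is familiar from Kilian [13]. Our exposure procedure is a continuous form of the density-restoring partitions of Göös, Pitassi and Watson [14]. Mixing through contraction of gradients follows the curvature method for Markov chains [15].

### 1.2 Our Contribution

1. We prove a lower bound of $n^{1-o(1)}(m+\min\{\sqrt{m\kappa},n\})$ bits, even when every message is broadcast (Theorem 1). Known algorithms match it (Theorem 2).
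2. The same bound, divided by the word length, applies to the iteration count of every method that receives one word about one loss per iteration (Remark 1).
3. We give a determinant argument that tolerates $n^2/\operatorname{polylog}n$ bits of arbitrary knowledge about the instance. This is what removes any high-dimension assumption.

The hard instance contains a shared matrix $R$ for which $Rx$ is cheap to compute, while a vector near its row space costs about $mn$ bits. Section 3 shows that a short transcript leaves the other part of the instance mixed outside a small subspace. Section 4 computes a conditional inverse determinant. Its value shows that the subspace cannot contain many approximate solutions unless it also contains many expensive vectors.

## 2 The Learning Problem

### 2.1 Finite-Sum Minimization

Machine $i\in\{1,\dots,m\}$ holds
$$f_i(x)=\tfrac12x^\top H_ix-\langle b_i,x\rangle,\qquad \kappa^{-1}I\preceq H_i\preceq I,\qquad x\in\mathbb R^n.$$
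The minimizer $x^*$ of $\frac1m\sum_if_i$ is promised to satisfy $\|x^*\|\le1$. The machines share random coins and write bits on a common blackboard. Messages are arbitrary measurable functions of the speaker's input, the coins and the transcript. The coins and transcript determine the next speaker and, finally, an output $\hat x$.

Let $B(m,n,\kappa)$ be the least worst-case number of bits that ensures $\|\hat x-x^*\|\le1/10$ with probability at least $2/3$.

Throughout, $n$ is sufficiently large, $\Lambda=\ln n$, and $c,C$ are positive absolute constants that may change between occurrences. We write $\Pi_S$ for the orthogonal projection onto $S$, and $T|_S$ for the compression of an operator $T$ to $S$.

We use two standard facts.

* **Rectangles.** For fixed coins, the inputs producing a given transcript form a product set. For random inputs and a $B$-bit protocol, this set has measure at least $e^{-B-5}$ with probability at least $0.99$.
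* **Densities of sums.** Let $\mathsf M(X)$ be the supremum of the density of $X$. Independent vectors in $\mathbb R^N$ satisfy $\mathsf M(\sum X_i)^{-2/N}\ge e^{-1}\sum\mathsf M(X_i)^{-2/N}$ [16]. By the AM–GM inequality,
$$\mathsf M(X_1+\dots+X_k)\le(e/k)^{N/2}\prod_i\mathsf M(X_i)^{1/k}.\tag{1}$$

**Lemma 1.** $B(m,n,\kappa)\ge cmn$.

*Proof.* Take $H_i=I$ and independent $b_i\sim N(0,\frac m{2n}I)$. The promise holds with probability $1-o(1)$. On a rectangle of measure at least $e^{-B-5}$, (1) bounds the conditional density of $x^*$ by $e^{(B+5)/m}(en/\pi)^{n/2}$. A ball of radius $1/10$ then has probability at most $e^{(B+5)/m}(e^2/50)^{n/2}$. Correctness requires this to be at least $1/2$. ∎

### 2.2 The Hard Instance

Put $d=\lfloor n/(3\Lambda)\rfloor$, and assume until Theorem 1 that $\Lambda\le m\le d$. Let
$$j=\lfloor\Lambda/2\rfloor,\qquad m'=m-j,\qquad w=\lceil64d/m'\rceil.$$
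The machines receive independent inputs of two kinds.

1. Each of $j$ machines holds a *layer* $Q_l$, a Haar orthogonal matrix of order $2d$. Fix an orthogonal $J$ with $J^2=-I$, and put $Q=Q_j\cdots Q_1$ and $M=Q^\top JQ$.
2. Each of the other $m'$ machines holds a *share* $G_i\in\mathbb R^{w\times2d}$ with independent $N(0,1/d)$ entries. Let $G$ be their vertical stack.

Lemma 2 will select a public matrix $A=[A_1\cdots A_{m'}]\in\mathbb R^{d\times m'w}$ with singular values in $[1/2,2]$. Put $R=AG$, and let $P$ be the projection onto its $d$-dimensional row space.

Call the input *regular* if $\|G\|\le C$ and the singular values of $R$ lie in $[c,C]$. By the standard bounds on extreme singular values of Gaussian matrices, it is regular with probability $1-o(1)$.

The variables are $x_0,\dots,x_j,y_0,\dots,y_{j-1}\in\mathbb R^{2d}$ and $u,v\in\mathbb R^{m'w}$. With $y_j=Jx_j$, define
$$\begin{aligned}\mathcal E={}&\sum_{l=1}^j\left(\|x_l-Q_lx_{l-1}\|^2+\|y_l-Q_ly_{l-1}\|^2\right)\\&+\sum_{i=1}^{m'}\left(\|u_i-G_ix_0\|^2+\|v_i-G_iy_0\|^2\right)+\|Au\|^2+\|Av\|^2.\end{aligned}\tag{2}$$
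Pad the variables to dimension $n$, adding the squares of the extra coordinates to $\mathcal E$. Give all public terms to the first machine. On regular inputs, each machine holds a positive semidefinite form of norm at most $C$.

Low-energy vectors of (2) correspond to vectors $x$ with both $Px$ and $PMx$ small. To describe them, let
$$E_M=\{x+\mathrm iMx:x\in\mathbb R^{2d}\}\subset\mathbb C^{2d}.$$
This is an eigenspace of $M$ of complex dimension $d$. For $z=x+\mathrm iMx$ we have $z^*Pz=\|Px\|^2+\|PMx\|^2$.

## 3 What a Short Transcript Reveals

We first show that each known direction near the row space of $R$ costs order $md$ bits.

**Lemma 2.** There is an absolute $\theta>0$ with the following property. For every integer $1\le s\le w/4$, one can choose $A$ so that the following holds. Condition the shares on any product set of measure at least $e^{-m'sd}$, and fix $S\subset\mathbb R^{2d}$ with $\dim S\le d/4$. The probability that the input is regular and $P|_S$ has at least $s$ eigenvalues above $1-\theta$ is at most $e^{-d}$.

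*Proof.* Let $\delta=\sqrt\theta$. Take a $\delta$-net, in operator norm, of the $d\times s$ matrices with orthonormal columns. It needs at most $(3/\delta)^{ds}$ points.

Draw $A$ with independent $N(0,1/(m'w))$ entries. For a net point $U$, put $B_i=A_i^\top U$. The determinants $\det(m'B_i^\top B_i)$ are independent. Each is a product of $s$ independent variables $\chi_k^2/w$ with $3w/4\le k\le w$, and
$$\mathbb E(\chi_k^2/w)^{-w/4}=(w/2)^{w/4}\frac{\Gamma(k/2-w/4)}{\Gamma(k/2)}\le C^w.$$
By Markov's inequality, the bound
$$\prod_i\det(m'B_i^\top B_i)^{1/m'}\ge\delta^{s/4}\tag{3}$$
fails with probability at most $(C\delta^{1/16})^{sm'w}$. For small $\delta$ this is at most $\delta^{2sd}$. We can therefore fix $A$, with singular values in $[1/2,2]$, for which (3) holds on the whole net.

Suppose the event in the statement occurs. There is an $s$-dimensional subspace of $S$ on which $\|(I-P)x\|\le\delta\|x\|$. Its image under $P$ lies in the row space of $R$, and there $\|\Pi_{S^\perp}y\|\le2\delta\|y\|$. By regularity, some net point satisfies
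$$\|\Pi_{S^\perp}R^\top U\|_F\le C\delta\sqrt s.\tag{4}$$

Put $N=\dim S^\perp\in[7d/4,2d]$. The matrix in (4) is the sum of the independent matrices $\Pi_{S^\perp}G_i^\top B_i$. Before conditioning, the $i$th has maximal density $(d/2\pi)^{Ns/2}\det(B_i^\top B_i)^{-N/2}$. By (1) and (3), the conditional density of the sum is at most $e^{sd}(Cd\,\delta^{-1/4})^{Ns/2}$.

The ball in (4) has volume at most $(C\delta^2/d)^{Ns/2}$. A union bound gives probability at most
$$(3/\delta)^{ds}(C\delta^{7/8})^{Ns}\le(C\delta^{17/32})^{ds}\le e^{-d}$$
for a small enough constant $\delta$. ∎

We now turn to the layers. The next procedure is used only in the analysis. It reveals additional information until the unexposed part of every layer is spread out.

The procedure maintains subspaces $S_0,\dots,S_j$, initially zero, such that $Q_l$ is known on $S_{l-1}$, $Q_lS_{l-1}=S_l$, and $JS_j=S_j$. To *expose* some vectors at a given level, reveal their successive images up to level $j$. Add these images and their $J$-images to $S_j$, and reveal the successive preimages down to level $0$.

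Each step conditions on one layer and on data already known, so the layers stay independent. The conditional law of a layer has density $h/\beta$ relative to the uniform law on orthogonal matrices consistent with its revealed values. Here $0\le h\le1$, and $\beta$ is the uniform mean of $h$.

Put $\vartheta=e^{-8}$ and $\varepsilon=\vartheta^2/32$. Layer $l$ is *spread* if, for an independent uniform orthonormal triple $X$ in $S_{l-1}^\perp$, the pair $(X,Q_lX)$ has density at most $e^{2\varepsilon d}$ relative to independent uniform triples.

To *test* the layer, start with $h^0=h$. At stage $k=0,1,\dots$, let
$$\mathcal B_k=\{(X,Y):\mathbb E_{\rm unif}[h^k(Q_l)\mid Q_lX=Y]>e^{\varepsilon d}\beta\},$$
and draw a fresh triple $X$. If $(X,Q_lX)\in\mathcal B_k$, the test *stops* and reveals only $(k,X,Q_lX)$. The new weight is then $h^k$. Otherwise continue with
$$h^{k+1}(Q_l)=h^k(Q_l)\Pr_X[(X,Q_lX)\notin\mathcal B_k].$$
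If the test never stops, it *passes*, and the new weight is $h^\infty=\lim h^k$.

> **Algorithm 1: Exposure**
> **Input:** a subspace $\mathcal X\subset\mathbb R^{2d}$.
> 1. Expose $\mathcal X$ at level $0$.
> 2. Test the layers in order. If a test stops, expose its triple and restart this step.
> 3. When all $j$ tests pass, output $S=S_0$.

The output $S$ contains $\mathcal X$ and is invariant under $M$, and $M$ is known on it. Write $\dim S=2r$.

**Lemma 3.** Condition the layers on a product set of measure at least $e^{-\Delta}$, where $\Delta\le d^2/\Lambda^{21}$. Let $\dim\mathcal X\le\Lambda^3$. With probability $1-o(1)$, Algorithm 1 ends with $r\le d/\Lambda^{20}$ and with every layer spread.

*Proof.* A test stops at stage $k$ with probability at least $e^{\varepsilon d}$ times the uniform measure of $\mathcal B_k$. These measures therefore tend to zero. Since $h^\infty\le h^k$, it follows that $\mathbb E_{\rm unif}[h^\infty\mid Q_lX=Y]\le e^{\varepsilon d}\beta$ almost everywhere.

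The test passes with probability $\beta^\infty/\beta$, where $\beta^\infty$ is the mean of $h^\infty$. So it passes without leaving the layer spread with probability at most $e^{-\varepsilon d}$.

Consider $V=\prod_l\beta_l^{-1}\ge1$, which initially is at most $e^\Delta$. Revealing a layer or its transpose on a known vector does not increase $\mathbb EV$, because an answer with new mean $\beta'$ has density $\beta'/\beta$. Likewise $\mathbb E[V_{\rm new}\mathbf 1_{\rm pass}]\le V$, while a stopped test multiplies $V$ by at most $e^{-\varepsilon d}$.

Thus the probability of $k$ restarts is at most $e^\Delta(je^{-\varepsilon d})^k$. With probability $1-o(1)$ there are only $O(1+\Delta/d)$ restarts, each adding at most six dimensions. A union bound over the tests finishes the proof. ∎

**Lemma 4.** Suppose all layers are spread. Let $\phi$ be a positive smooth function on orthonormal pairs in $S^\perp$, invariant under rotation of the pair within its plane, with $\|\nabla\ln\phi\|\le Cn^3$. Let $\bar\phi$ be its uniform average. For an independent uniform unit vector $x\in S^\perp$,
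$$\bar\phi/2\le\mathbb E\,\phi(x,Mx)\le2\bar\phi.$$

*Proof.* Normalize $\bar\phi=1$. Put $\phi_0=\phi$, and $\phi_l(Y)=\mathbb E\phi_{l-1}(Q_l^\top Y)$ for pairs $Y$ in $S_l^\perp$. Each $\phi_l$ has average one and the same invariance. In particular, the columns of its gradient at $Y$ are orthogonal to $Y$.

Let $\rho(X,Y)$ be the density of $(X,Q_lX)$ for a uniform pair $X$. Take unit vectors $p\perp X$ and $q\perp Y$. Spreadness bounds the joint density of $(Q_lX,Q_lp)$. The spherical cap bound then gives
$$\rho(X,Y)\,\big|\mathbb E[\langle q,Q_lp\rangle\mid Q_lX=Y]\big|\le\frac\vartheta2\rho(X,Y)+2e^{2\varepsilon d-\vartheta^2d/8}\le\frac\vartheta2\rho(X,Y)+\frac\vartheta4.$$
For almost every $(X,Y)$ this holds for almost every $p$, and hence for all $p$ by linearity. Since $\nabla\phi_l(Y)=\mathbb E[Q_l\nabla\phi_{l-1}(Q_l^\top Y)]$,
$$\|\nabla\phi_l(Y)\|\le\frac\vartheta2\,\mathbb E\|\nabla\phi_{l-1}(Q_l^\top Y)\|+\frac\vartheta4\int\|\nabla\phi_{l-1}\|.$$
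Induction yields $\|\nabla\phi_l\|\le Cn^3\vartheta^l(\phi_l+1)$.

Now $n^3\vartheta^j=o(1)$, and the manifold of pairs is connected with bounded diameter. So $\ln(1+\phi_j)$ has oscillation $o(1)$, and $\phi_j=1+o(1)$ uniformly. Finally, $\mathbb E\phi(x,Mx)=\mathbb E\phi_j(y,Jy)$ for a uniform unit $y\in S_j^\perp$. ∎

## 4 Counting Known Low-Energy Vectors

We compute the conditional mean of the reciprocal of
$$D(t)=\det(t+P|_{E_M})$$
in two ways. Let $S$ be $M$-invariant of dimension $2r\le d/4$. Put $a=P|_S$ and $E=E_M\cap(S+\mathrm iS)$, so that $E$ has complex dimension $r$. For $\alpha>0$ and $0<\sigma<1$, define
$$\chi_\alpha(a)=a(1+\alpha-a)^{-1},$$
$$\Phi(\alpha,\sigma)=\ln\det(1+\alpha-a)+\ln\det(\sigma+\chi_\alpha(a)|_E),$$
$$\psi(\alpha,\sigma)=r\ln4-(d-r)\ln(1-\sigma)+(d-2r)\ln(1+\alpha)+\Phi(\alpha,\sigma),$$
$$\Psi(t)=\min_{\alpha\sigma=t}\psi(\alpha,\sigma).$$
For $r=0$, direct minimization gives $\Psi_0(t)=2d\operatorname{arsinh}\sqrt t$.

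**Lemma 5.** Fix $P$. Suppose the layers are known on $S_0=S,\dots,S_j$ and are independent and spread. Then, for $d^{-2}\le t\le1$,
$$\ln\mathbb E[1/D(t)]=d\ln4-\Psi(t)+O(\Lambda).$$

*Proof.* Put $k=d-r$, and let $F\cong\mathbb C^{2k}$ be the complexification of $S^\perp$. Let $\Xi$ be the Schur complement on $F$ of $(t+P)|_{E\oplus F}$. Then $t\preceq\Xi\preceq1+t$. Complex Gaussian integration in polar coordinates gives
$$\frac1{D(t)}=\frac{\mathbb E_x\phi(x,Mx)}{\det(t+P|_E)},\qquad\phi(x,y)=(z^*\Xi z)^{-k},\quad z=\frac{x+\mathrm iy}{\sqrt2}.$$
Since $\|\nabla\ln\phi\|\le Cd/t$, Lemma 4 reduces the task to computing $\bar\phi$.

The vectors $z$ above form the unit sphere of the cone $z^\top z=0$. The measure $\delta(z^\top z)\,dz$ on this cone, where $\delta$ is the Dirac mass on $\mathbb C$, is orthogonally invariant and homogeneous of degree $4k-4$. Hence, up to factors depending only on $k$,
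$$\bar\phi\ \propto\int e^{-z^*\Xi z}\|z\|^{-2(k-2)}\delta(z^\top z)\,dz\ \propto\int_0^\infty\frac{\lambda^{k-3}\varrho(\lambda)}{\det(\Xi+\lambda)}\,d\lambda.\tag{5}$$
The second step uses $\|z\|^{-2(k-2)}\propto\int\lambda^{k-3}e^{-\lambda\|z\|^2}d\lambda$. Here $\varrho(\lambda)$ is $4\pi(k-1)$ times the density at zero of $z^\top z$, for a circular complex Gaussian $z$ with covariance $(\Xi+\lambda)^{-1}$.

Put $\alpha=t+\lambda$. By Takagi's factorization, $z^\top z$ has the law of $\sum_{l=1}^{2k}q_lg_l^2$, where the $g_l$ are standard complex Gaussians and $(1+\alpha)^{-1}\le q_l\le\alpha^{-1}$. Its characteristic function is $\prod_l(1+q_l^2|\omega|^2)^{-1/2}$. Fourier inversion gives
$$\alpha^2\le\varrho(\lambda)\le(1+\alpha)^2.$$
For $\Xi=I$ we have $\bar\phi=1$ and $\varrho=(1+\lambda)^2$. The constant multiplying the last integral in (5) is therefore $\Gamma(2k-2)/(\Gamma(k-2)\Gamma(k))=4^ke^{O(\Lambda)}$.

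Next, $(P+\alpha)^{-1}|_S=(1+\alpha-a)/(\alpha(1+\alpha))$. Jacobi's identity gives
$$\det(\alpha+P|_F)=(\alpha(1+\alpha))^{d-2r}\det(1+\alpha-a).$$
The Schur complement on $S$ of $t+P+\lambda\Pi_F$ is $t+\alpha\chi_\alpha(a)$. Computing the determinant on $E\oplus F$ in both orders, with $\sigma=t/\alpha$, yields
$$\frac{4^k\lambda^k}{\det(t+P|_E)\det(\Xi+\lambda)}=4^de^{-\psi(\alpha,\sigma)}.$$

Along this curve, the derivative of $\psi$ in $\ln\lambda$ is $-k+\operatorname{tr}\lambda(\Xi+\lambda)^{-1}\in[-k,k]$. It is at most $-k/2$ for $\lambda\le t/3$, and at least $k/2$ for $\lambda\ge6$. Thus $\int e^{-\psi}\lambda^{-3}\varrho\,d\lambda=e^{-\Psi(t)+O(\Lambda)}$, which proves the claim. ∎

**Lemma 6.** Draw the input as in Section 2.2, and let $\mathcal F$ be any $\sigma$-field. With probability $1-o(1)$, the following hold simultaneously.

1. For all $t\in[d^{-2},1]$, both $\ln D(t)$ and $-\ln\mathbb E[1/D(t)\mid\mathcal F]$ equal $\Psi_0(t)-d\ln4+O(\Lambda)$.
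2. For all $t\in[\Lambda^4/d^2,c]$, the operator $P|_{E_M}$ has at least $cd\sqrt t$ eigenvalues below $44t$.

*Proof.* Lemma 5 with $r=0$ gives $\mathbb E[1/D(t)]\le n^C4^de^{-\Psi_0(t)}$.

The projection onto $E_M$ is $(I+\mathrm iM)/2$. Hence $D(t)=2^{-d}\det(1+2t+\mathrm iK)$, where $K$ is the compression of $M$ to the range of $P$. Since $\det(\lambda+M)=(\lambda^2+1)^d$, symmetry shows that a principal minor of $M$ of order $2l$ has mean $\binom dl/\binom{2d}{2l}$. Odd principal minors vanish. Therefore
$$\mathbb ED(t)=2^{-d}\sum_l(-1)^l\frac{\binom d{2l}\binom dl}{\binom{2d}{2l}}(1+2t)^{d-2l}=\frac{\mathcal P_d(1+2t)}{\binom{2d}d}\le n^C4^{-d}e^{\Psi_0(t)}.$$
Here $\mathcal P_d$ is the Legendre polynomial, and we used $\mathcal P_d(\cosh y)\le e^{dy}$ for $y\ge0$.

Jensen's inequality gives $1/\mathbb E[1/D\mid\mathcal F]\le\mathbb E[D\mid\mathcal F]$. Apply Markov's inequality to both moment bounds, on a grid of spacing $1/d$ in $\ln t$. All logarithms involved are $d$-Lipschitz in $\ln t$, so part 1 follows.

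For part 2, sum the function
$$\ln\frac{\lambda+4t}{\lambda+t}-\frac13\ln\frac{\lambda+16t}{\lambda+4t}$$
over the eigenvalues $\lambda$. Each term is at most $\ln4$, and is nonpositive for $\lambda\ge44t$. By part 1, the sum is $(\frac23+O(t))d\sqrt t+O(\Lambda)$. ∎

Lemmas 5 and 6 force $\Psi=\Psi_0+O(\Lambda)$. The next statement, which is deterministic, draws the consequence. Put
$$\gamma_*=\Lambda^{-10-4\lceil\sqrt{\Lambda/\ln\Lambda}\,\rceil}=\exp\left(-(4+o(1))\sqrt{\Lambda\ln\Lambda}\right).$$

**Proposition 1.** Assume that $r\le d/\Lambda^{20}$, that $a$ has at most $s$ eigenvalues above $1-\theta$ for some $s\ge1$, and that
$$|\Psi(t)-\Psi_0(t)|\le C\Lambda\qquad(d^{-2}\le t\le1).\tag{6}$$
Let $\Lambda^{20}/d\le\tau\le\gamma_*/\Lambda^{10}$. Then the number $\ell$ of eigenvalues of $a|_E$ that are at most $\tau^2$ satisfies
$$\ell\le C\Lambda+C\Lambda^6s\tau/\gamma_*.$$

*Proof.* We proceed in five steps.

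**(a) Locating the minimizers.** The matrix determinant lemma gives
$$\Phi(\alpha,\sigma)=r\ln\sigma+\ln\det(\alpha+T),\qquad T=I-a+\sigma^{-1}\sqrt a\,\Pi_E\sqrt a\succeq0.\tag{7}$$
So $\Phi$ is increasing in $\alpha$. By its definition, it is also increasing in $\sigma$.

For $\Lambda^{20}/d\le y\le\Lambda^{-10}$, let $(\alpha_y,\sigma_y)$ attain $\Psi(y^2)$. Put $\delta=\Lambda^{-9}$. By (6),
$$\Psi(y^2)-\Psi((1-\delta)y^2)\le d\,y\,\delta(1+C\delta).$$
Multiplying one coordinate of the minimizer by $1-\delta$ shows that the left side is at least $(d-r)\delta\sigma_y$, and also at least $(d-2r)\delta\alpha_y/(1+\alpha_y)$. Since $\alpha_y\sigma_y=y^2$, we obtain
$$\alpha_y=y(1+O(\Lambda^{-9})),\qquad\sigma_y=y(1+O(\Lambda^{-9})).\tag{8}$$

**(b) Separating an analytic part.** Obtain $a'$ from $a$ by replacing its eigenvalues above $1-\theta$ with zero. Put $W_\alpha=\chi_\alpha(a')|_E$. Let $N(\gamma)$ count the eigenvalues of $W_0$ that are at most $\gamma$.

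Fix $\gamma\in[\gamma_*,\Lambda^{-10}]$. Intersect the span of the remaining eigenvectors of $W_0$ with $\ker(a-a')$, and call the result $E_\circ$. Its codimension $\nu$ in $E$ is at most $N(\gamma)+s$. Define
$$\Phi_\circ=\ln\det(1+\alpha-a')+\ln\det(\sigma+W_\alpha|_{E_\circ}),\qquad\Omega=\Phi-\Phi_\circ,\qquad\psi_\circ=\psi-\Omega.$$

Write $W=W_0|_{E_\circ}\succeq\gamma$. Since $a'\preceq1-\theta$, for small complex $\alpha$ we have $W_\alpha|_{E_\circ}=W^{1/2}(I+O(|\alpha|))W^{1/2}$. Thus $\Phi_\circ$ is analytic for $|\alpha|\le c$ and $|\sigma|\le\gamma/4$. There
$$|\Phi_\circ|\le Cr\Lambda,\qquad|\Phi_\circ(\alpha,\sigma)-\Phi_\circ(0,\sigma)|\le Cr|\alpha|.$$
Consequently, for $|\zeta-1|\le1/2$,
$$\psi_\circ(\sigma\zeta^2,\sigma)-2d\operatorname{arsinh}(\sigma\zeta)=\psi_\circ(0,\sigma)+d\,\sigma\left(\zeta^2-2\zeta+q(\sigma,\zeta)\right),\tag{9}$$
where $q$ is analytic and $|q|\le C(r/d+\gamma)=o(1)$.

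By Cauchy's estimates and Rouché's theorem, the bracket has a unique critical point $\zeta(\sigma)=1+o(1)$ in $|\zeta-1|\le1/4$. It depends analytically on $\sigma$. For real $\sigma>0$, it is real and minimizes (9) over $[3/4,5/4]$.

Let $g(\sigma)$ be the value of (9) at this point. Then $g$ is analytic on $|\sigma|\le\gamma/4$, with $|g|\le Cd\Lambda$. From (6) and (8),
$$g(\sigma)+\Omega(\sigma\zeta(\sigma)^2,\sigma)\ge-C\Lambda\qquad(2/d\le\sigma\le\gamma/4),\tag{10}$$
$$g(\sigma_y)+\Omega(\alpha_y,\sigma_y)\le C\Lambda\qquad(\Lambda^{20}/d\le y\le\gamma/8).\tag{11}$$

**(c) Interpolation.** Let $y_1,\dots,y_p$, with $p=\lceil\Lambda\rceil$, be the Chebyshev nodes of $[\gamma/\Lambda^2,\gamma/100]$. Let $\mathcal I$ denote polynomial interpolation at the points $\sigma_i=\sigma_{y_i}$. On $[0,\gamma/100]$, every function $f$ satisfies
$$|\mathcal If|\le C\Lambda\max_i|f(\sigma_i)|,\qquad|(\mathcal If)'|\le C\Lambda^3\gamma^{-1}\max_i|f(\sigma_i)|.\tag{12}$$
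Indeed, Chebyshev nodes have Lebesgue constant $O(\ln p)$, and extending their interval by a fraction $O(p^{-2})$ costs a constant factor. Markov's polynomial inequality bounds a derivative by $Cp^2/\gamma$ times the supremum. This absorbs the displacement of the nodes in (8), and also gives the second bound.

If $f$ is analytic and $O(d\Lambda)$ on $|\sigma|\le\gamma/4$, Hermite's remainder formula gives
$$|f-\mathcal If|\le Cd\Lambda\,8^{-p}\le1\qquad(|\sigma|\le\gamma/50).\tag{13}$$

**(d) Few eigenvalues of $W_0$ are small.** Put $\mathcal L(\sigma)=\ln\det(\sigma+W_0)$. For $\alpha,\sigma\in[1/d,\gamma]$, we claim that
$$\Omega(\alpha,\sigma)=\mathcal L(\sigma)-\ln\det(\sigma+W)+O(s\Lambda+\nu\gamma).\tag{14}$$
Replacing $a$ by $a'$ has rank at most $s$, so by interlacing it changes $\Phi$ by $O(s\Lambda)$. After this replacement, $\Omega$ is the log-determinant of a $\nu\times\nu$ Schur complement of $\sigma+W_\alpha$. Since
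$$(1-C\alpha)(\sigma+W_0)\preceq\sigma+W_\alpha\preceq\sigma+W_0,$$
monotonicity of Schur complements proves (14).

Let $\tilde g=g-\ln\det(\sigma+W)$, to which (13) applies, and let $e_0=C(s\Lambda+\gamma N(\gamma))$. By (10), (11) and (14), we have $|\mathcal L+\tilde g|\le e_0$ at the nodes. Also $\mathcal L+\tilde g\ge-e_0$ at $\sigma_0=\gamma/\Lambda^4$. Hence (12) and (13) give
$$(\mathcal I\mathcal L-\mathcal L)(\sigma_0)\le C\Lambda e_0.$$

An eigenvalue $\lambda\ge0$ of $W_0$ contributes to the left side exactly
$$\int_\lambda^\infty\frac1{\sigma_0+x}\prod_{i=1}^p\frac{\sigma_i-\sigma_0}{\sigma_i+x}\,dx.$$
This follows by integrating the interpolation error of $(\sigma+x)^{-1}$. Every contribution is nonnegative. If $\lambda\le\sigma_0$, the range $\sigma_0\le x\le2\sigma_0$ alone contributes at least $1/4$. Therefore
$$N(\gamma/\Lambda^4)\le Cs\Lambda^2+C\Lambda\gamma N(\gamma).$$
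Iterating from $\gamma=\Lambda^{-10}$ yields $N(\Lambda^{-10-4k})\le Cs\Lambda^2+r\Lambda^{-2k^2}$, as long as $\Lambda^{-10-4k}\ge\gamma_*$. In particular, $N(\gamma_*)\le Cs\Lambda^2$.

**(e) The smallest scale.** Now take $\gamma=\gamma_*$. Then $\nu\le Cs\Lambda^2$, and (14) with interlacing gives $|\Omega|\le Cs\Lambda^3$. By (10) and (11), the same bound holds for $|g|$ at the nodes. Equations (12) and (13), with Cauchy's estimate, imply
$$|g'|\le Cs\Lambda^6/\gamma_*\qquad\text{on }[0,\gamma_*/100].$$

Take $(\alpha,\sigma)=(\alpha_\tau,\sigma_\tau)$, $\sigma'=\sigma/2$ and $\alpha'=\sigma'\zeta(\sigma')^2$. By (8), $\alpha'<\alpha$. Subtracting (10) from (11) gives
$$\Omega(\alpha,\sigma)-\Omega(\alpha',\sigma')\le C\Lambda+Cs\Lambda^6\tau/\gamma_*.\tag{15}$$

We bound the left side from below, one variable at a time. Let $\lambda_i$ and $\lambda_i^\circ$ be the increasing eigenvalues of $\chi_\alpha(a)$ compressed to $E$ and to $E_\circ$. The latter compression equals $W_\alpha|_{E_\circ}$. Interlacing gives $\lambda_i\le\lambda_i^\circ$, and we know that $\lambda_i^\circ\ge\gamma_*/2$. Since $\chi_\alpha(a)\preceq a/\alpha$, we also have $\lambda_i\le\tau^2/\alpha=\sigma$ for $i\le\ell$. The function $\lambda\mapsto\ln\frac{\sigma+\lambda}{\sigma'+\lambda}$ is positive and decreasing, so
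$$\Omega(\alpha,\sigma)-\Omega(\alpha,\sigma')\ge\ell\left(\ln\tfrac43-o(1)\right)\ge\ell/4.$$

Finally, write $\Phi_\circ$ as in (7), with $T_\circ=I-a'+\sqrt{a'}\,\Pi_{E_\circ}\sqrt{a'}/\sigma'\succeq\theta I$. At $\sigma'$, the difference $T-T_\circ$ has rank at most $s+\nu$. For $x>0$, the matrix $(x+T)^{-1}-(x+T_\circ)^{-1}$ has the same rank bound and is at least $-I/\theta$. Integrating its trace gives
$$\Omega(\alpha,\sigma')-\Omega(\alpha',\sigma')\ge-\alpha(s+\nu)/\theta.$$
Substituting both estimates in (15) completes the proof. ∎

## 5 The Bit Complexity

We first use an optimization protocol to find low-energy vectors. Put
$$\tau=\max\{\Lambda^3\sqrt{m/\kappa},\ \Lambda^{20}/d\},\qquad\ell_0=\lceil\Lambda^2\rceil.$$

**Lemma 7.** Suppose $\tau\le\Lambda^{-10}$. There is a protocol of cost $O(\Lambda^5B(m,n,\kappa))$ that, with probability $1-o(1)$ on the hard instance, outputs a subspace $\mathcal X\subset\mathbb R^{2d}$ of dimension $2\ell_0$ satisfying
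$$\|Px\|^2+\|PMx\|^2\le\tau^2\|x\|^2\qquad(x\in\mathcal X).\tag{16}$$

*Proof.* Assume the input is regular. A machine whose form is too large substitutes an arbitrary admissible one, so the protocol is defined on all inputs. Let $H$ be the matrix of (2), and put $\eta=\tau/\Lambda^2$.

Computing $\eta^2(H+\eta^2)^{-1}b$ for a public $b$ is an instance of our problem. Each machine adds $\eta^2I/m$ to its form. After a common rescaling, the condition number is at most $Cm/\eta^2\le\kappa$.

The accuracy can be amplified. Given a ball containing the solution, translate and scale it to the unit ball, and run $O(\Lambda)$ independent copies of the optimization protocol. Select an output within $1/5$ of more than half the outputs. Except with probability $n^{-2}$, it lies within $3/10$ of the solution. Thus $O(\Lambda^2)$ runs give any fixed inverse-polynomial accuracy.

Let $k=\lceil10\Lambda\rceil$, and let $\Gamma$ be a public standard Gaussian $n\times2\ell_0$ matrix. Using $O(\Lambda^5)$ runs, compute
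$$\left(\eta^2(H+\eta^2)^{-1}\right)^k\Gamma$$
to operator-norm error $n^{-3}$.

Every $x_0$ extends linearly to a vector of norm at least $\|x_0\|$ and energy $\|Rx_0\|^2+\|RMx_0\|^2$. By Lemma 6 with $t=c\eta^2/k$, the matrix $H$ therefore has at least $4\ell_0$ eigenvalues below $\eta^2/k$. The iteration shrinks these components by a factor of at most $e$. So the computed matrix has least singular value at least one, with probability $1-o(1)$. Its component on eigenvalues above $\eta^2$ has norm $O(n^{-3})$. Every unit vector in its column space thus has $\mathcal E\le2\eta^2$.

For such a vector, (2) gives
$$\|y_0-Mx_0\|\le C\sqrt\Lambda\,\eta,\qquad\|Rx_0\|+\|Ry_0\|\le C\eta.$$
Each of its $O(\Lambda)$ blocks has norm at most $C(\|x_0\|+\sqrt\Lambda\,\eta)$, so $\|x_0\|^2\ge c/\Lambda$. Projection onto $x_0$ is therefore injective on the column space. Its image satisfies (16), because $C\Lambda^2\eta^2\le\tau^2$. ∎

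**Theorem 1.** For all sufficiently large $n$, all $m\ge\ln n$ and all $\kappa\ge1$,
$$B(m,n,\kappa)\ \ge\ n\left(m+\min\{\sqrt{m\kappa},n\}\right)\exp\left(-5\sqrt{\ln n\,\ln\ln n}\right).$$

*Proof.* By Lemma 1, it suffices to prove
$$B\ge\gamma_*\Lambda^{-C}\,n\min\{\sqrt{m\kappa},n\}.\tag{17}$$
Lemma 1 already gives (17) if $m>d$. It also does so if $\tau>\gamma_*/\Lambda^{10}$, since then $\sqrt{\kappa/m}<\Lambda^{13}/\gamma_*$. We exclude these cases.

Let $\Delta=C\Lambda^5B$ exceed the cost in Lemma 7 by at least five. If $\Delta>d^2/\Lambda^{21}$, then (17) holds. Otherwise put $s=\lceil\Delta/(m'd)\rceil\le w/4$, and choose $A$ by Lemma 2.

Run the protocol of Lemma 7 on the random input. Then run Algorithm 1 on its output. Let $\mathcal F$ be generated by the coins, the transcript, the information revealed by Algorithm 1, and all the shares. With probability at least $0.9$, all of the following hold.

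1. The input is regular, (16) holds, and the rectangle has measure at least $e^{-\Delta}$.
2. We have $r\le d/\Lambda^{20}$, and the layers are independent and spread given $\mathcal F$. This follows from Lemma 3, since the shares and layers are independent given the transcript and coins.
3. The matrix $a=P|_S$ has at most $s$ eigenvalues above $1-\theta$. Lemma 2 applies because $S$ is conditionally independent of the shares.
4. The conclusions of Lemma 6 hold for $\mathcal F$.

Fix such an outcome. Lemma 5 and item 4 give (6). Since $\mathcal X\subset S$, the set $\{x+\mathrm iMx:x\in\mathcal X\}$ is a subspace of $E$ of real dimension $2\ell_0$. On it, $z^*az\le\tau^2\|z\|^2$. Hence $a|_E$ has at least $\ell_0$ eigenvalues at most $\tau^2$.

Proposition 1 now yields $s\ge c\gamma_*/(\Lambda^4\tau)$, which exceeds two. Consequently
$$\Delta\ge m'd(s-1)\ge c\,md\,\gamma_*/(\Lambda^4\tau).$$
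Substituting the value of $\tau$ proves (17). ∎

The matching upper bound comes from known algorithms.

**Theorem 2.** $B(m,n,\kappa)\le n\left(m+\min\{\sqrt{m\kappa},n\}\right)\ln^C(mn\kappa)$. The bound holds even with point-to-point messages through a coordinator.

*Proof.* Since $\|\sum_ib_i\|\le m$, the coordinator can recover this sum to precision $(mn\kappa)^{-C}$ from the rounded coordinates of the $b_i$ modulo $4m$. This takes $O(mn\ln(mn\kappa))$ bits. Replacing every $b_i$ by the resulting average changes the minimizer negligibly and makes all data bounded.

Point-SAGA [2, Theorem 5] maintains a state $(x,g_1,\dots,g_m)$ and evaluates one proximal map per step. From any state, it contracts the expectation of
$$\|x-x^*\|^2+\frac\kappa m\sum_i\|g_i-\nabla f_i(x^*)\|^2$$
by a factor $1-c/(m+\sqrt{m\kappa})$. Each step exchanges two vectors. Proximal maps are nonexpansive, so inverse-polynomial rounding adds only an inverse-polynomial error per step to the square root of this expectation. By Markov's inequality, all states are polynomially bounded with high probability. This gives the bound $\tilde O(n(m+\sqrt{m\kappa}))$.

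For the other bound, write each loss as a least-squares loss with matrix $H_i^{1/2}$, rounded to $b=O(\ln(mn\kappa))$ bits. Ghadiri et al. [3, Theorem 1.8] solve such a problem with $\tilde O(mn(b+\ln\kappa)\ln(1/\epsilon)+n^2b)$ bits. Their residual exceeds the optimum by at most $\epsilon$ times the norm of the right-hand side. An inverse-polynomial $\epsilon$ gives the required distance to $x^*$. ∎

**Remark 1.**

1. Suppose each iteration of an algorithm selects one loss and receives $b$ bits about it. The answer may be a rounded partial derivative, a function value, or the index and size of the largest partial derivative. Such an algorithm is a blackboard protocol. It therefore needs $n^{1-o(1)}(m+\min\{\sqrt{m\kappa},n\})/b$ iterations, whatever its sampling rule, momentum or memory.
2. Theorem 1 applies to every class of smooth strongly convex losses that contains the quadratics.

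## 6 Conclusion

We have determined the bit complexity of finite-sum least squares, up to subpolynomial factors, for every dimension and condition number once there are at least $\ln n$ losses. The accelerated cost $n(m+\sqrt{m\kappa})$ is necessary until $m\kappa$ reaches $n^2$, where learning a preconditioner becomes equally cheap.

Three questions are not settled here. The factor $n^{o(1)}$ comes from step (d) of Proposition 1, and we expect that it can be made polylogarithmic. The mixing argument needs separate machines for its layers, so Theorem 1 does not cover very small $m$. Finally, our bounds count bits and do not cover oracles that return exact real numbers.
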